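# Removing the Curvature Tolerance from the Complexity of Negative Curvature Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the cost of approximate second-order stationarity must grow as the curvature tolerance shrinks. To find a point with gradient norm at most $\epsilon_g$ and Hessian eigenvalues at least $-\epsilon_H$, the dynamic method of Curtis and Robinson needs $O(\epsilon_g^{-2}+\epsilon_H^{-3})$ evaluations. The best known bound is $O(\epsilon_g^{-3/2}+\epsilon_H^{-3})$. We present a method that always attains the latter bound and improves on it when a level set of the objective has finite diameter $D$. If that level set lies strictly above the initial value, then $\epsilon_H^{-3}$ is replaced by $(\epsilon_H+\epsilon_g/D)^{-3}$. In particular, $O(\epsilon_g^{-3})$ evaluations yield a small gradient and a *positive definite* Hessian, in any dimension. If only the initial level set is bounded, then one more term, of order $\epsilon_H^{-2}$, appears. The method needs neither $D$ nor a Lipschitz constant. We prove matching lower bounds for all randomized algorithms, and show that positive definiteness can also be obtained from noisy derivatives.

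**Keywords:** nonconvex optimization · negative curvature · second-order methods · worst-case complexity · lower bounds

## 1 Introduction

A standard goal in minimizing a smooth nonconvex function $f$ is to find a point $x$ with
$$
\|g(x)\|\le\epsilon_g\quad\text{and}\quad\lambda(x)\ge-\epsilon_H, \tag{1}
$$
where $g:=\nabla f$ and $\lambda(x)$ is the leftmost eigenvalue of $H(x):=\nabla^2f(x)$.

In the deterministic setting, Curtis and Robinson [6] reach (1) by choosing between descent and negative curvature steps with the help of upper-bounding models. They prove that $O(\max\{\epsilon_g^{-2},\epsilon_H^{-3}\})$ iterations suffice. Cubic regularization lowers the first exponent to $3/2$ but leaves the second at $3$. The cause is the same for both methods. Along a direction of curvature $-\epsilon_H$, a decrease is guaranteed only for steps of length $O(\epsilon_H)$, and that decrease is of order $\epsilon_H^3$.

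The stochastic setting has a further obstacle. A noisy Hessian cannot reveal the sign of an eigenvalue near zero, so existing guarantees tie $\epsilon_H$ to the accuracy of the estimates.

Our purpose is to show that a bounded level set removes both obstacles. We compute steps for $f$ *minus* a small multiple of the squared distance to a reference point. This lengthens negative curvature steps and directs them outward. The objective may rise along the way, but the iterates cannot move outward forever.

### 1.1 Contributions

Let $x_1$ be the starting point. Let $D\le\infty$ bound the diameter of $\{x:f(x)\le f(x_1)+\tau\}$ for some $\tau\ge0$. With all quantities other than the tolerances fixed, the bounds compare as follows.

| Result | Order of the number of evaluations |
|---|---|
| Curtis and Robinson [6] | $\epsilon_g^{-2}+\epsilon_H^{-3}$ |
| Best previous bound [4, 10] | $\epsilon_g^{-3/2}+\epsilon_H^{-3}$ |
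| Theorem 1 with $D=\infty$ | $\epsilon_g^{-3/2}+\epsilon_H^{-3}$ |
| Theorem 1 with $D<\infty$, $\tau=0$ | $\epsilon_g^{-3/2}+(\epsilon_g+\epsilon_H)^{-3}+\epsilon_H^{-2}$ |
| Theorem 1 with $D<\infty$, $\tau>0$ | $\epsilon_g^{-3/2}+(\epsilon_g+\epsilon_H)^{-3}$ |

- We give one deterministic method that attains the last three rows without knowing $D$; see §2.1–§2.3. The last row covers every coercive objective with a Lipschitz Hessian, and it permits $\epsilon_H=0$.
- We prove a lower bound for all randomized algorithms; see §2.4. For small tolerances with $\epsilon_H=O(\sqrt{\epsilon_g})$, it matches our upper bound up to an absolute constant.
- We give a fixed-stepsize variant that uses noisy derivatives and no function values, and returns a point at which the true Hessian is positive definite; see §3.

The gain in order occurs when $\epsilon_H\ll\epsilon_g/D$. For $\epsilon_g/D\le\epsilon_H=O(\sqrt{\epsilon_g})$, our lower bound shows that a bounded level set gives no gain.

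### 1.2 Prior Related Work

The bound $O(\epsilon_g^{-3/2}+\epsilon_H^{-3})$ is due to Nesterov and Polyak [10] and to Cartis, Gould, and Toint [4]. Some later analyses, such as that of Royer and Wright [11], assume a compact initial level set but retain the term $\epsilon_H^{-3}$.

Without a bound on the level sets, both terms are optimal. Carmon et al. [3] proved this for the first term. Arjevani et al. [1] proved it for the second term for zero-respecting algorithms, and Chen et al. [5] give a proof for all randomized algorithms. The instances for the second term consist of about $\epsilon_H^{-3}$ orthogonal moves of length about $\epsilon_H$, so their level sets are not bounded uniformly in $\epsilon_H$. We are not aware of an earlier dimension-free bound for (1) that stays finite at $\epsilon_H=0$ without a structural hypothesis such as the strict saddle property.

For noisy derivatives, random signs on negative curvature steps appear in [6], with a first-order guarantee. Li and Wright [9] and Berahas, Bollapragada, and Dong [2] prove second-order guarantees in which $\epsilon_H$ is at least of the order of the Hessian error. The sample bounds in [1, 5] diverge as $\epsilon_H\to0$.

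Several of our tools are borrowed. Perturbing by a small convex function to make a second-order inequality strict is the classical device in proofs of the maximum principle [7]. Our two kinds of steps are those of [6] and [10], applied to the perturbed function. The chain (8) is a variant of one in [1], and Lemma 5 is the usual argument for hiding random directions, as in [3]. Folding a long hidden path into a bounded region goes back to Vavasis [12]; see also Hubáček and Yogev [8]. The new elements are the use and adaptive control of the perturbation, and the construction in Lemma 4, which places many hard instances one after another inside a single ball.

## 2 Deterministic Optimization

Consider the problem $\min_{x\in\mathbb R^n}f(x)$, where $f$ is twice continuously differentiable and $H$ is Lipschitz continuous with constant $\sigma>0$. Norms are Euclidean or the induced operator norms. We fix $0\le\tau\le\Delta$ and $D\in(0,\infty]$ such that
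$$
f(x_1)-\inf f\le\Delta\quad\text{and}\quad\operatorname{diam}\mathcal L\le D,\quad\text{where}\quad\mathcal L:=\{x:f(x)\le f(x_1)+\tau\}. \tag{2}
$$
Since $D=\infty$ is allowed, (2) requires only that $f$ be bounded below. For $\epsilon_g>0$ and $\epsilon_H\ge0$, define
$$
\epsilon_1:=\epsilon_H+\epsilon_g/D\quad\text{and}\quad\epsilon_2:=\epsilon_H+\tau/D^2 .
$$
We assume that $\epsilon_2>0$. In the lemmas, theorems, and proofs, $O(\cdot)$, $\Omega(\cdot)$, and $\Theta(\cdot)$ hide only absolute constants.

### 2.1 Shifted Steps

Given a center $z$ and a shift $\mu\ge0$, define
$$
\phi(x):=f(x)-\tfrac{\mu}{2}\|x-z\|^2 .
$$
If $\nabla^2\phi(x)\succeq-\frac\mu2I$, then $H(x)\succeq\frac\mu2I$. Thus an approximate curvature condition for $\phi$ gives an exact one for $f$. Within distance $D$ of $z$, the two gradients differ by at most $\mu D$ and the two values differ by at most $\mu D^2/2$. The shift should therefore be as large as $\epsilon_g$ and the room left in $\mathcal L$ allow.

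At a point $x$, write $\tilde g:=\nabla\phi(x)$ and $\tilde H:=H(x)-\mu I$, and let $\hat\sigma>0$ be an estimate of $\sigma$. We use two kinds of steps.

- The *curvature step*, used only when $\lambda(x)<\mu$, is $\bar s:=2(\mu-\lambda(x))v/\hat\sigma$. Here $v$ is a unit leftmost eigenvector of $H(x)$ with $\tilde g^Tv\le0$.
- The *descent step* is a global minimizer $\bar s$ of $\tilde g^Ts+\frac12s^T\tilde Hs+\frac{\hat\sigma}6\|s\|^3$. Its first-order condition is
$$
\tilde g+\tilde H\bar s=-\tfrac{\hat\sigma}2\|\bar s\|\,\bar s. \tag{3}
$$

Both steps satisfy
$$
\tilde g^T\bar s\le0\quad\text{and}\quad\tilde g^T\bar s+\bar s^T\tilde H\bar s\le-\tfrac{\hat\sigma}2\|\bar s\|^3. \tag{4}
$$
For the curvature step this is immediate. For the descent step, compare $\bar s$ with $-\bar s$ and use (3).

A trial step $s$ is accepted if
$$
\begin{aligned}
&f(x+s)\le f(x)+g(x)^Ts+\tfrac12s^TH(x)s+\tfrac{\hat\sigma}6\|s\|^3\\
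\text{and}\quad&\|g(x+s)-g(x)-H(x)s\|\le\tfrac{\hat\sigma}2\|s\|^2 .
\end{aligned} \tag{5}
$$
These inequalities hold whenever $\hat\sigma\ge\sigma$. Since $f-\phi$ is quadratic, they are equivalent to the same inequalities for $\phi$.

### 2.2 Dynamic Method

The method finds a suitable shift by halving. It starts this search again whenever the room $\delta$ below the level $f(x_1)+\tau$ has doubled, because a larger shift may then be affordable.

**Algorithm 1** Dynamic Method with an Outward Shift

**Require:** $x_1\in\mathbb R^n$, $\epsilon_g>0$, $\epsilon_H\ge0$, $\tau\ge0$, and $\sigma_1>0$. Set $\hat\sigma\gets\sigma_1$.

1. *(New pass.)* Set $z\gets x_1$.
2. *(New stage.)* Set $\delta\gets f(x_1)+\tau-f(z)$ and $\mu\gets\min\{(\hat\sigma^2\delta)^{1/3},(\hat\sigma\epsilon_g)^{1/2}\}$.
3. *(New run.)* Set $x\gets z$. If $\mu\le\epsilon_H$, set $\mu\gets0$ and $R\gets\infty$. Otherwise, set $R\gets\min\{\epsilon_g/(2\mu),\sqrt{\delta/\mu}\}$.
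4. If $\lambda(x)<\mu/2-\epsilon_H$, let $\bar s$ be the curvature step. Otherwise, if $\|g(x)\|>\epsilon_g$, let $\bar s$ be the descent step. Otherwise, **return** $x$.
5. Set $s\gets\min\{1,R/(4\|\bar s\|)\}\,\bar s$. If (5) fails, set $\hat\sigma\gets2\hat\sigma$ and go to Step 1. Otherwise, set $x\gets x+s$.
6. If $f(x)<f(z)-\delta$, set $z\gets x$ and go to Step 2.
7. If $\|x-z\|>R$, set $\mu\gets\mu/2$ and go to Step 3. Otherwise, go to Step 4.

An *iteration* is one execution of Step 5. It requires at most one new evaluation of each of $f$, $g$, and $H$. When $\mu=0$, we read $\mu R$ and $\mu R^2$ as zero. Whenever Step 4 is reached,
$$
\|x-z\|\le R,\qquad f(x)\ge f(z)-\delta,\qquad\mu R\le\epsilon_g/2,\qquad\mu R^2\le\delta. \tag{6}
$$
In particular, $\tilde g\ne0$ when a descent step is computed, so $\bar s\ne0$ in Step 5.

Let $\gamma:=\min\{\epsilon_H,(\hat\sigma\epsilon_g)^{1/2}\}$. For a given run, let $\theta:=\mu$ if $\mu>0$ and $\theta:=\gamma$ if $\mu=0$. In both cases, $\theta^2\le\hat\sigma\epsilon_g$. Call an accepted step *long* if $\|s\|\ge\theta/(8\hat\sigma)$, and *short* otherwise.

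**Lemma 1.** *Suppose that a step $s$ from $x$ is accepted.*

*(a) One has $\phi(x+s)\le\phi(x)-\frac{\hat\sigma}{12}\|s\|^3$. Hence a long step reduces $\phi$ by at least $c_0\theta^3/\hat\sigma^2$, where $c_0:=1/6144$.*

*(b) The point $x+s$ lies in $\mathcal L$.*

*(c) If $s$ is short, then $\|g(x)\|>\epsilon_g\ge\|g(x+s)\|$.*

*Proof.* Write $s=t\bar s$ with $t\in(0,1]$. By (4), (5), and $t\ge t^2/2$,
$$
\phi(x+s)-\phi(x)\le\tfrac{t^2}2(\tilde g^T\bar s+\bar s^T\tilde H\bar s)+\tfrac{\hat\sigma}6\|s\|^3\le-\tfrac{\hat\sigma}4t^2\|\bar s\|^3+\tfrac{\hat\sigma}6\|s\|^3\le-\tfrac{\hat\sigma}{12}\|s\|^3,
$$
which proves (a).

Thus $\phi$ decreases during a run, and $\phi(x+s)\le\phi(z)=f(z)$. Since $\|x+s-z\|\le\frac54R$, (6) gives
$$
f(x+s)\le f(z)+\tfrac{25}{32}\mu R^2\le f(z)+\delta=f(x_1)+\tau,
$$
which proves (b).

If $\mu>0$, then $\mu^2\le\hat\sigma\epsilon_g$ and $\mu^3\le\hat\sigma^2\delta$, so $R\ge\mu/(2\hat\sigma)$. Hence a step with $t<1$, which has length $R/4$, is long. A curvature step with $t=1$ has length at least $(\mu+2\epsilon_H)/\hat\sigma$, so it is also long. A short step is therefore a descent step with $t=1$, and $\|g(x)\|>\epsilon_g$. For such a step, (3) and (5) give $\|\nabla\phi(x+s)\|\le\hat\sigma\|s\|^2\le\epsilon_g/64$. Therefore $\|g(x+s)\|\le\epsilon_g/64+\frac54\mu R\le\epsilon_g$. ∎

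### 2.3 Complexity Analysis

In this subsection we assume that $\epsilon_g\le\sigma_1D^2$, which can always be arranged by enlarging $D$. For a stage with room $\delta$, define
$$
\mu_*(\delta):=\min\{\epsilon_g/(2D),\,\delta/D^2\}\quad\text{and}\quad\theta_*(\delta):=\max\{\epsilon_H,\,\mu_*(\delta)/2\}.
$$
Since $\delta\ge\tau$ and $\epsilon_2>0$, we have $\theta_*(\delta)>0$.

**Lemma 2.** *Consider a stage with room $\delta$. Every value of $\mu$ with which Step 3 is entered is at least $\mu_*(\delta)/2$. The number of iterations in the stage is*
$$
O\left(\frac{\hat\sigma^2\delta}{\theta_*(\delta)^3}+\frac{\hat\sigma^{1/2}\delta}{\epsilon_g^{3/2}}\right),
$$
*except that each of the first two stages of a pass may take two more.*

*Proof.* From $\epsilon_g\le\hat\sigma D^2$ we obtain $\mu_*\le\epsilon_g/D\le(\hat\sigma\epsilon_g)^{1/2}$ and $\mu_*^3\le(\epsilon_g/D)^2\delta/D^2\le\hat\sigma^2\delta$. So the shift set in Step 2 is at least $\mu_*$. By Lemma 1(b), the shift is halved only if $R<\|x-z\|\le D$, which requires $\mu>\mu_*$. This proves the first claim. It follows that every positive shift used in a run is at least $\theta_*$. It also follows that a run with $\mu=0$ occurs only if $\epsilon_H=\theta_*$. In particular, $\theta>0$ in every run.

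Suppose that a run performs at least $m\ge1$ iterations. Its first $m-1$ steps are accepted and lead to a point satisfying (6), at which $\phi\ge\phi(z)-\frac32\delta$. By Lemma 1(c), no two consecutive steps are short, so at least $(m-2)/2$ of these steps are long. Lemma 1(a) now yields
$$
m\le2+\frac{3\hat\sigma^2\delta}{c_0\theta^3}.
$$

If $\mu>0$, then $\hat\sigma^2\delta/\mu^3\ge1$, so $m=O(\hat\sigma^2\delta/\mu^3)$. The positive shifts are halved from run to run and remain at least $\theta_*$. Their runs therefore take $O(\hat\sigma^2\delta/\theta_*^3)$ iterations in total.

There is at most one run with $\mu=0$. For this run,
$$
\hat\sigma^2/\gamma^3\le\hat\sigma^2/\theta_*^3+\hat\sigma^{1/2}/\epsilon_g^{3/2}.
$$
Its additive term $2$ is absorbed unless $\delta<c_0\gamma^3/\hat\sigma^2$, in which case we call the stage *small*.

It remains to show that only the first two stages of a pass can be small. In a small stage, Step 2 gives $\mu\le\gamma\le\epsilon_H$, so the stage is a single run with $\phi=f$. Since $\delta$ increases from stage to stage, a small stage after the second would make the first two small as well. These two stages would contain two consecutive accepted steps, one of which is long. The third stage would then have $\delta\ge c_0\gamma^3/\hat\sigma^2$, a contradiction. ∎

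We can now prove our main result.

**Theorem 1.** *Suppose that (2) holds, $\epsilon_2>0$, and $\epsilon_g\le\sigma_1D^2$. Let $\bar\sigma:=\max\{\sigma_1,2\sigma\}$. Then Algorithm 1 returns a point $x$ satisfying (1) after*
$$
O\left(1+\log\frac{\bar\sigma}{\sigma_1}+\frac{\bar\sigma^{1/2}\Delta}{\epsilon_g^{3/2}}+\frac{\bar\sigma^2\Delta}{(\epsilon_H+\epsilon_g/D)^3}+\min\left\{\frac{\bar\sigma^2D^2}{(\epsilon_H+\tau/D^2)^2},\ \frac{\bar\sigma^2\Delta}{\epsilon_H^3}\right\}\right) \tag{7}
$$
*iterations and evaluations. If $\epsilon_H=0$, then in addition*
$$
H(x)\succeq\tfrac14\min\{\epsilon_g/(2D),\,\tau/D^2\}\,I\succ0 .
$$

*Proof.* Consider one pass, and let $\delta_1,\delta_2,\dots$ be the rooms of its stages. Step 6 gives $\delta_{j+1}>2\delta_j$, while (2) gives $\tau\le\delta_j\le2\Delta$. Hence there are finitely many stages, and $\sum_j\delta_j\le4\Delta$. With $t_j:=\delta_j/D^2$, we have
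$$
\theta_*(\delta_j)\ge\min\{\epsilon_1/5,\ (\epsilon_H+t_j)/3\}.
$$
By Lemma 2, the number of iterations in the pass is
$$
O\left(1+\frac{\hat\sigma^{1/2}\Delta}{\epsilon_g^{3/2}}+\frac{\hat\sigma^2\Delta}{\epsilon_1^3}+\hat\sigma^2\Sigma\right),\quad\text{where}\quad\Sigma:=\sum_j\frac{\delta_j}{(\epsilon_H+t_j)^3}.
$$
One bound is $\Sigma\le4\Delta/\epsilon_H^3$.

For $D<\infty$ there is a second bound. Write $\Sigma=D^2\sum_jt_j/(\epsilon_H+t_j)^3$, and let $\bar t:=\max\{\epsilon_H,\tau/D^2\}\ge\epsilon_2/2$. Terms with $t_j\le\epsilon_H$ occur only if $\bar t=\epsilon_H$, and they sum to at most $2\epsilon_H/\epsilon_H^3=2/\bar t^2$. Every other term has $t_j\ge\bar t$ and is at most $t_j^{-2}$, so these terms sum to at most $4/(3\bar t^2)$. Thus $\Sigma=O(D^2/\epsilon_2^2)$.

The estimate $\hat\sigma$ doubles between passes, and it never exceeds $\bar\sigma$ because (5) holds when $\hat\sigma\ge\sigma$. Summing over the passes gives (7).

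The returned point satisfies $\|g(x)\|\le\epsilon_g$ and $\lambda(x)\ge\mu/2-\epsilon_H$. If $\epsilon_H=0$, then $\mu\ge\mu_*(\tau)/2>0$ by Lemma 2, which gives the last claim. ∎

We add some remarks about this result.

- For every $D$, (7) is at most of the order of the usual bound $\bar\sigma^{1/2}\Delta\epsilon_g^{-3/2}+\bar\sigma^2\Delta\epsilon_H^{-3}$, plus the cost $1+\log(\bar\sigma/\sigma_1)$ of estimating $\sigma$.
- If $\tau\ge\epsilon_gD$, then $\epsilon_2\ge\epsilon_1$. If also $\epsilon_1D^2\le\Delta$, then the last term of (7) is dominated by the one before it.
- The gradient need not be Lipschitz continuous. Lipschitz continuity of $H$ is used only along trial steps, and $D$ is used only to bound distances between accepted iterates.
- Unlike the method in [6], Algorithm 1 takes the tolerances as input. When $\tau>0$ and $D<\infty$, one can instead call it with $\epsilon_H=0$ and $\epsilon_g=2^{-1},2^{-2},\dots$. Every returned point then has a positive definite Hessian, and gradient norm $\epsilon$ is reached after a total of order $\epsilon^{-3}$ evaluations. The guarantee in [6] is only $\liminf_k\lambda(x_k)\ge0$.

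### 2.4 A Matching Lower Bound

In this subsection, an *evaluation* at $x$ returns $f(x)$ and the derivatives of all orders at $x$. An algorithm may be randomized, may know all of the parameters, and may query and output arbitrary points.

**Theorem 2.** *There is an absolute constant $c\in(0,1)$ with the following property. Suppose that $D<\infty$, $0\le\tau\le\Delta\le c\sigma D^3$, $\epsilon_1\le c\Delta/D^2$, and $\epsilon_2>0$. Then there is a dimension $n$ such that every algorithm making fewer than*
$$
c\left(\frac{\sigma^2\Delta}{(\epsilon_H+\epsilon_g/D)^3}+\frac{\sigma^2D^2}{(\epsilon_H+\tau/D^2)^2}\right)
$$
*evaluations fails, with probability at least $9/10$, to output a point satisfying (1) for some $f\in C^\infty(\mathbb R^n)$. This function satisfies (2) with $x_1=0$, has a $\sigma$-Lipschitz Hessian, and has an $O(\Delta/D^2)$-Lipschitz gradient.*

The hypotheses imply $\epsilon_g\le\sigma D^2$. If also $\epsilon_H\le\sqrt{\sigma\epsilon_g}$, then $\epsilon_1\le2\sqrt{\sigma\epsilon_g}$, and Theorem 2 matches (7), with $\sigma_1=\sigma$, up to an absolute constant. A restriction of the form $\Delta=O(\sigma D^3)$ is natural. Indeed, minimizing the quadratic Taylor model at $x_1$ over a ball of radius $D$ already gives a value within $\sigma D^3/3$ of $\inf f$.

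The main difficulty is that only about $D^2/h^2$ orthogonal moves of length $h$ fit in a ball of diameter $D$. We call one such sequence of moves a *round*. We will arrange for many rounds to follow one another in the same ball.

Call $x$ *$\alpha$-stationary* for a function $F$ if $\|\nabla F(x)\|\le\alpha$ and $\nabla^2F(x)\succeq-\alpha I$.

**One round.** Let $\chi$ be the smooth nondecreasing function that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and equals $(1+e^{1/t-1/(1-t)})^{-1}$ on $(0,1)$. Note that $\chi'(t)/\chi(t)\to\infty$ as $t\downarrow0$. Let $a$ be the even convex function with $a(0)=a'(0)=0$ and $a''(t)=\chi(|t|-1)$. Define
$$
\Psi(t):=(1-\chi(|t|-2))\frac{a(t)}{a(2)}+\chi(|t|-2)\quad\text{and}\quad\Lambda(t):=-\tfrac12t^2(1-\chi(|t|-2)).
$$
Both functions are bounded and have bounded derivatives of every order. The function $\Psi$ vanishes on $[-1,1]$, is convex on $[-2,2]$, and is at least $1$ for $|t|\ge2$. The function $\Lambda$ is nonpositive, and $\Lambda''=-1$ on $[-2,2]$.

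Let $v_1,\dots,v_T$ be orthonormal vectors in a Euclidean space $E$, and let $h:=T^{-1/2}$. For $p\in E$, put $y_0:=2$ and $y_i:=v_i^Tp/h$, and define
$$
Q(p):=h^2\sum_{i=1}^T\Psi(y_{i-1})\Lambda(y_i). \tag{8}
$$
Each $y_i$ appears in at most two terms. Hence there is an absolute constant $C_0\ge1$ such that $|Q|$, $\|\nabla Q\|$, $\|\nabla^2Q\|$, and $h\|\nabla^3Q\|$ are all at most $C_0$. Moreover,
$$
|y_T|<2\quad\Longrightarrow\quad\lambda_{\min}(\nabla^2Q(p))\le-1. \tag{9}
$$
To see this, take the largest $i\in\{1,\dots,T\}$ with $|y_{i-1}|\ge2$. Then $|y_i|<2$, so
$$
v_i^T\nabla^2Q(p)v_i=\Psi(y_{i-1})\Lambda''(y_i)+\Psi''(y_i)\Lambda(y_{i+1})\le-1,
$$
where the second term is absent if $i=T$.

Set $b:=2C_0+3$ and $\rho:=4b$. For $B\ge1$, define
$$
\begin{aligned}
A(t)&:=-(C_0+1)\,h^2a(t/h)\,(1-\chi(|t|-\rho)),\\
S(p)&:=(1-\chi(\|p\|-B))\,\big(Q(p)+A(v_T^Tp)\big).
\end{aligned}
$$
The function $t\mapsto h^2a(t/h)$ and its first three derivatives are bounded in magnitude by $t^2/2$, $|t|$, $1$, and $O(1/h)$, respectively. So there is an absolute constant $C_1$, independent of $B$, with
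$$
|S|,\ \|\nabla S\|,\ \|\nabla^2S\|,\ h\|\nabla^3S\|\ \le\ C_1. \tag{10}
$$
We choose $C_1$ so that (10) also holds when $A$ is omitted from $S$. Unless stated otherwise, $B:=2C_1+2\rho+3$.

**Lemma 3.** *If $p$ is $\frac38$-stationary for $S+\frac14\|\cdot\|^2$, then $p$ is within distance $b$ of $\rho v_T$ or of $-\rho v_T$.*

*Proof.* By (10), $\|p\|\le2(C_1+1)<B$, so the cutoff factor in $S$ equals $1$ near $p$. Write $p=tv_T+p_\perp$ with $p_\perp\perp v_T$. The part of the gradient orthogonal to $v_T$ gives $\|p_\perp\|\le2(C_0+1)$.

Suppose that $|t|\le\rho$. If $|t|<2h$, then $A''(t)\le0$ and (9) applies. If $|t|\ge2h$, then $A''(t)=-C_0-1$. In both cases $\nabla^2S(p)+\frac12I$ has an eigenvalue at most $-\frac12$, which is a contradiction.

If $|t|\ge\rho+1$, then $A'(t)=0$, and the gradient along $v_T$ gives $|t|\le2(C_0+1)<\rho$, again a contradiction. Thus $\rho<|t|<\rho+1$, and the claim follows. ∎

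**Many rounds.** Let $\mathbb R^n=E_0\times E_1$, and call the two factors *registers*. Round $j\in\{1,\dots,M\}$ uses the register $E_{j\bmod2}$, and $p_j$ denotes the component of $x$ in that register.

Take orthonormal vectors $v_1,\dots,v_{MT}$ such that the $j$th group of $T$ consecutive vectors lies in the register of round $j$. Let $S_j(x)$ be the function $S$ built from that group and evaluated at $p_j$. Define
$$
r_j(x):=\min\{\|p_j-\rho v_{jT}\|,\ \|p_j+\rho v_{jT}\|\}.
$$
Say that $j$ is *active* at $x$ if $r_j(x)\le b+3$. Since $b+3<\rho/2$, at most one index is active in each register. Also, an active index has $\|p_j\|\le\frac32\rho$.

The idea is that a completed round holds its own register in place and starts the next round in the other register. This overwrites the work done there earlier.

Let $\kappa:=C_1+\rho+2$. Choose $t_0\in(0,1)$ such that $\chi'\ge8\kappa\chi$ on $(-\infty,t_0]$, and define
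$$
\Phi(r):=-\frac{\kappa}{\chi(t_0)}\int_r^\infty\chi(t-b)\,\chi(b+3-t)\,dt .
$$
Then $\Phi$ is nondecreasing, is constant for $r\le b$, and vanishes for $r\ge b+3$. Furthermore,
$$
\Phi'\ge\kappa\ \text{ on }[b+1,\,b+3-t_0],\qquad\Phi''\le-8\kappa\Phi'\le0\ \text{ on }(b+3-t_0,\,\infty). \tag{11}
$$

Let $\ell:=2C_1+|\Phi(b)|$ and $w_j:=1-\chi(r_j-b-1)$. Define $G_0:=S_1$ and, for $1\le j\le M-1$,
$$
G_j:=(1-w_j)\,G_{j-1}+w_j\,(S_{j+1}-\ell j)+\Phi(r_j).
$$
These functions are smooth, because $r_j$ is smooth wherever $0<r_j<\rho/2$. If $j$ is not active at $x$, then $G_j=G_{j-1}$ near $x$. Finally, let
$$
F_j(x):=G_j(x)+\tfrac14\|x\|^2\quad\text{and}\quad F(x):=F_{M-1}(x)+M\,a\!\left(\frac{\|x\|}{2B}\right).
$$

**Lemma 4.** *There are absolute constants $C_2,C_3\ge1$ such that the following hold.*

*(a) $F(0)=0$ and $F\ge-C_2M$. If $F(x)\le2C_2M$, then $\|x\|\le C_3$.*

*(b) $\|\nabla^2F\|\le C_2M$ and $\|\nabla^3F\|\le C_2(M+\sqrt T)$.*

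*(c) If $x$ is $\frac18$-stationary for $F$, then $r_M(x)\le b$.*

*Proof.* We first record two facts. The first is that, for $1\le j\le M-1$,
$$
G_{j-1}\ge C_1-\ell j\ge S_{j+1}-\ell j. \tag{12}
$$
For $j=1$ this follows from (10). If it holds for $j$, then
$$
G_j\ge S_{j+1}-\ell j+\Phi(b)\ge C_1-\ell(j+1).
$$
This proves (12) by induction and also shows that $G_{M-1}\ge-\ell M$.

The second fact concerns a register in which no index $j\le m$ is active at $x$. Hold the other register fixed. Then the $w_j$ and $\Phi(r_j)$ with $j\le m$ are all constant near $x$, so $G_m$ is locally a constant plus a convex combination of the functions $S_j$. Hence, for every unit vector $e$ in the first register,
$$
|\nabla G_m(x)^Te|\le C_1\quad\text{and}\quad|e^T\nabla^2G_m(x)e|\le C_1. \tag{13}
$$

*Part (b).* Near any point, at most two steps of the recursion change the function. So $G_{M-1}$ is locally a sum of a bounded number of products, each with a bounded number of factors. The factors $w_j$, $1-w_j$, and $\Phi(r_j)$ are bounded, together with their first three derivatives, by absolute constants. Each product has at most one further factor, which is either some $S_j$ or a constant of size at most $\ell M$. The second and third derivatives of $x\mapsto a(\|x\|/(2B))$ are also bounded by absolute constants. Now (10) and the product rule give (b), and we may take $C_2\ge\ell$.

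*Part (a).* No index is active at the origin, so $F(0)=S_1(0)=0$. The other claims follow from
$$
F(x)\ge-\ell M+Ma(\|x\|/(2B))
$$
and the inequality $a(t)\ge\frac12(t-2)^2$ for $t\ge2$.

*Part (c).* Fix $x$, and let $k_m\le2$ be the number of indices in $\{1,\dots,m\}$ that are active at $x$. We prove the following by induction on $m\in\{0,\dots,M-1\}$:
$$
x\text{ is }\tfrac{3-k_m}8\text{-stationary for }F_m\quad\Longrightarrow\quad r_{m+1}(x)\le b. \tag{14}
$$
For $m=0$, apply Lemma 3 in the register of round $1$. Now let $m\ge1$, and assume the premise of (14).

If $m$ were not active, then $F_m=F_{m-1}$ near $x$ and $k_m=k_{m-1}$. The induction hypothesis would give $r_m\le b$, a contradiction. So $m$ is active.

Suppose that $r_m\ge b+1$, and let $e:=\nabla r_m(x)$. This is a unit vector in the register of round $m$. No other index is active in that register, so (13) applies to $G_{m-1}$. Also, $S_{m+1}$ does not depend on that register. By (12),
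$$
\begin{aligned}
\nabla F_m^Te&=\chi'(r_m-b-1)\,(G_{m-1}-S_{m+1}+\ell m)+(1-w_m)\nabla G_{m-1}^Te+\Phi'(r_m)+\tfrac12x^Te\\
&\ge\Phi'(r_m)-C_1-\rho .
\end{aligned}
$$
Stationarity forces $\Phi'(r_m)<\kappa$. By (11), we then have $r_m>b+3-t_0>b+2$, so $F_m=F_{m-1}+\Phi(r_m)$ near $x$. Consequently,
$$
-\tfrac38\le e^T\nabla^2F_m\,e\le C_1+\tfrac12+\Phi''(r_m).
$$
This gives $\Phi''(r_m)>-\kappa$, and (11) yields $0\le\Phi'(r_m)\le\frac18$ and $\Phi''(r_m)\le0$.

The Hessian of $\Phi(r_m(\cdot))$ at $x$ has its eigenvalues among $\Phi''(r_m)$, $\Phi'(r_m)/r_m$, and $0$. So this function has gradient norm at most $\frac18$ and Hessian at most $\frac18I$ at $x$. Since $k_{m-1}=k_m-1$, the point $x$ is $\frac{3-k_{m-1}}8$-stationary for $F_{m-1}$. The induction hypothesis gives $r_m\le b$, again a contradiction.

We conclude that $r_m<b+1$. Near $x$, we then have
$$
F_m=S_{m+1}-\ell m+\Phi(r_m)+\tfrac14\|\cdot\|^2 .
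$$
Lemma 3, applied in the register of round $m+1$, gives $r_{m+1}\le b$. This proves (14).

Finally, let $x$ be $\frac18$-stationary for $F$. If $\|x\|\ge2B$, then its component $p$ in some register has $\|p\|\ge B$, and no index is active in that register. By (13) and the monotonicity of $a$ on $[0,\infty)$, the derivative of $F$ along $p/\|p\|$ is then at least $B/2-C_1>1$. Hence $\|x\|<2B$. It follows that $F=F_{M-1}$ near $x$, and (14) proves (c). ∎

**Hiding the directions.** Write $x\in\mathbb R^n=(\mathbb R^q)^N$ in blocks $x^{(1)},\dots,x^{(N)}$. Let $v_1,\dots,v_N$ be independent, with $v_l$ uniform on the unit sphere of block $l$. Given $\eta>0$, say that $v_l$ is *quiet* at $x$ if $|v_l^Tx|\le\eta\|x^{(l)}\|$.

**Lemma 5.** *Let $F$ be a smooth function determined by $v_1,\dots,v_N$. Suppose that, for each $i$, there is a smooth function $F^{[i]}$ determined by $v_1,\dots,v_i$ that agrees with $F$ near every point at which $v_i,\dots,v_N$ are all quiet. Let $q\ge10N^2/\eta^2$. Then, with probability at least $9/10$, an algorithm making fewer than $N$ evaluations of $F$ outputs a point at which $v_N$ is quiet.*

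*Proof.* Condition on the algorithm's own randomness. By adding queries, we may assume that it produces exactly $N$ points, the last of which is its output.

Let $\tilde x_1,\dots,\tilde x_N$ be the points produced when the $i$th query is answered using $F^{[i]}$. Then $\tilde x_i$ depends only on $v_1,\dots,v_{i-1}$. For $l\ge i$, it follows that
$$
\mathbb E[(v_l^T\tilde x_i)^2\mid\tilde x_i]=\|\tilde x_i^{(l)}\|^2/q .
$$
By Markov's inequality and a union bound, with probability at least $1-N^2/(q\eta^2)$, the vector $v_l$ is quiet at $\tilde x_i$ for all pairs $l\ge i$. On this event, induction on $i$ shows that the simulated points and answers are the actual ones. ∎

*Proof of Theorem 2.* It suffices to prove a lower bound of the order of the larger of the two terms. In each case we use random directions. Averaging then gives a fixed function on which the algorithm fails with probability at least $9/10$.

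*First term.* Take the function $F$ of Lemma 4 with $N:=MT$. Let each register be the product of the blocks belonging to its rounds, and let $\eta:=h/(2B+2)$.

We check the hypothesis of Lemma 5. Let $v_i$ belong to round $j$, and suppose that $v_i,\dots,v_N$ are quiet at $x$. If the component of $x$ in a register has norm greater than $B+1$, then all functions $S_{j'}$ of that register vanish near $x$, and no index is active there. In any other register, each quiet vector satisfies $|v_l^Tx|\le h/2$.

In either case, no index $j'\ge j$ is active, so $F_{M-1}=F_{j-1}$ near $x$. Also, $S_j$ is unchanged near $x$ if we delete $A$ and all terms of (8) that involve a vector after $v_i$. Making these replacements in $F$ defines $F^{[i]}$.

The same reasoning shows that $r_M(x)>b+3$ whenever $v_N$ is quiet at $x$. By Lemmas 4(c) and 5, an algorithm making fewer than $MT$ evaluations fails, with probability at least $9/10$, to find a $\frac18$-stationary point of $F$.

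Now set $f(x):=\nu d^2F(x/d)$, where
$$
d:=\frac D{2C_3},\qquad\nu:=8\Big(\epsilon_H+\frac{\epsilon_g}d\Big),\qquad M:=\Big\lfloor\frac{\Delta}{C_2\nu d^2}\Big\rfloor,\qquad T:=\Big\lfloor\Big(\frac{\sigma d}{2C_2\nu}\Big)^2\Big\rfloor .
$$
Here $\nu=\Theta(\epsilon_1)$. For small enough $c$, the hypotheses give $M\ge1$ and $\Delta\le\sigma d^3/2$, and hence $T\ge1$.

By Lemma 4(a), $f(0)-\inf f\le\Delta$. If $f(x)\le\tau$, then $F(x/d)\le\Delta/(\nu d^2)\le2C_2M$, so $\|x\|\le D/2$. Thus (2) holds. By Lemma 4(b),
$$
\|\nabla^2f\|\le\Delta/d^2\quad\text{and}\quad\|\nabla^3f\|\le\Delta/d^3+\sigma/2\le\sigma .
$$
If $x$ satisfies (1), then $x/d$ is $\frac18$-stationary for $F$. The resulting lower bound is $MT=\Omega(\sigma^2\Delta/\epsilon_1^3)$.

*Second term.* Suppose that this term is the larger one. Since $\Delta\ge\epsilon_1D^2$, we then have $\epsilon_2\le\epsilon_1\le c\Delta/D^2$. Set
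$$
d:=\frac D{4\sqrt{C_0+1}},\qquad\nu:=4\epsilon_H+\frac\tau{d^2},\qquad T:=\Big\lfloor\Big(\frac{\sigma d}{C_1\nu}\Big)^2\Big\rfloor,\qquad B:=2C_1+\frac{2\epsilon_g}{\nu d}+1 .
$$
We use a single round without the term $A$:
$$
F(x):=(1-\chi(\|x\|-B))\,Q(x)+\tfrac14\|x\|^2\quad\text{and}\quad f(x):=\nu d^2F(x/d).
$$
Here $\nu=\Theta(\epsilon_2)$. For small enough $c$, we have $T\ge1$ and $f(0)-\inf f\le C_0\nu d^2\le\Delta$. If $f(x)\le\tau$, then $\frac14\|x/d\|^2-C_0\le1$, so $\|x\|\le D/2$. Thus (2) holds, and (10) gives the required Lipschitz constants.

If $x$ satisfies (1), then the gradient condition and (10) give $\|x/d\|<B$. The curvature condition gives $\nabla^2F(x/d)\succeq-\frac14I$, so (9) implies $|v_T^Tx/d|\ge2h$. With $\eta:=h/(2B+2)$, the vector $v_T$ is therefore not quiet at $x$. Lemma 5 applies with $N:=T$, where $F^{[i]}$ keeps the first $i$ terms of (8). The resulting lower bound is $T=\Omega(\sigma^2D^2/\epsilon_2^2)$. ∎

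### 2.5 Behavior Near Degenerate Stationary Points

Theorem 1 makes no assumption about the stationary points of $f$. All of them may have singular Hessians. Three observations help to interpret the case $\epsilon_H=0$.

- The returned point $x$ is a strict local minimizer of $y\mapsto f(y)-g(x)^Ty$. So the method finds an exact, certified local minimizer of a function that differs from $f$ by a linear term of norm at most $\epsilon_g$. The point need not be close to a local minimizer of $f$ itself.
- A curvature margin of order $\epsilon_g/D$ is the best possible. For $n\ge2$ and $f(x)=\max\{\|x\|-r,0\}^3$, one has $\lambda(x)\le\|g(x)\|/r$ everywhere. With $x_1=0$ and $\tau\le r^3$, one may take $D=4r$.
- Boundedness cannot simply be dropped. The function $e^{-\|x\|^2}$ on $\mathbb R^2$ is bounded below and has Lipschitz derivatives, yet its Hessian has a negative eigenvalue at every point.

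## 3 Stochastic Optimization

Suppose now that function values are unavailable and that derivatives can only be estimated. We keep the assumptions on $f$ from §2, with $\tau>0$ and $D<\infty$. We also assume that $g$ is $L$-Lipschitz and that $L$, $\sigma$, and $D$ are known. Define
$$
\mu:=\frac{\epsilon_g}{4D},\qquad\alpha:=\frac{\epsilon_g}{4L},\qquad\beta:=\frac{\mu}{2\sigma}.
$$
In iteration $k$, the method receives a vector $g_k$ and a symmetric matrix $H_k$. We assume that, conditionally on the past and with probability at least $1-\zeta$,
$$
\|g_k-g(x_k)\|\le\epsilon_g/8\quad\text{and}\quad\|H_k-H(x_k)\|\le\mu/4 . \tag{15}
$$
The estimates may be biased. The method below combines our shift with randomly signed curvature steps, as used in [6, 9].

**Algorithm 2** Shifted Method for Stochastic Optimization

**Require:** $x_1\in\mathbb R^n$. For $k=1,2,\dots$:

1. Obtain $(g_k,H_k)$ and set $\tilde g_k\gets g_k-\mu(x_k-x_1)$.
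2. If $\|\tilde g_k\|>\epsilon_g/2$, set $x_{k+1}\gets x_k-\alpha\tilde g_k/\|\tilde g_k\|$.
3. Otherwise, if $\lambda_{\min}(H_k)<\mu/2$, let $d_k$ be a unit leftmost eigenvector of $H_k$. Draw an independent uniform sign $\omega_k\in\{-1,1\}$ and set $x_{k+1}\gets x_k+\beta\omega_kd_k$.
4. Otherwise, **return** $x_k$.

**Theorem 3.** *Suppose that $\epsilon_g\le\min\{LD,\sigma D^2,\tau/D\}$, and let*
$$
K:=1+\left\lceil2\Delta\left(\frac{16L}{\epsilon_g^2}+\frac{192\sigma^2}{\mu^3}\right)\right\rceil=O\left(1+\frac{L\Delta}{\epsilon_g^2}+\frac{\sigma^2\Delta D^3}{\epsilon_g^3}\right).
$$
*With probability at least $1-K\zeta-\exp(-\tau/(192\,\epsilon_gD))$, Algorithm 2 returns within $K$ iterations a point $x$ with*
$$
\|g(x)\|\le\epsilon_g\quad\text{and}\quad H(x)\succeq\frac{\epsilon_g}{16D}\,I .
$$

*Proof.* For the analysis, replace any pair $(g_k,H_k)$ that violates (15) by the exact derivatives. This changes the first $K$ iterations with probability at most $K\zeta$. We may therefore assume that (15) always holds. Let $\phi(x):=f(x)-\frac\mu2\|x-x_1\|^2$.

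Since $\nabla^2\phi\preceq LI$, Step 2 reduces $\phi$ by at least $\frac38\alpha\epsilon_g-\frac12L\alpha^2=\epsilon_g^2/(16L)$.

In Step 3, we have $\|\nabla\phi(x_k)\|\le\epsilon_g$ and $d_k^T\nabla^2\phi(x_k)d_k\le-\mu/4$. Hence
$$
\phi(x_{k+1})-\phi(x_k)\le\beta\omega_k\nabla\phi(x_k)^Td_k-\tfrac18\mu\beta^2+\tfrac16\sigma\beta^3=\beta\omega_k\nabla\phi(x_k)^Td_k-\tfrac1{24}\mu\beta^2 .
$$

Let $m_k$ and $n_k$ count the steps taken in Steps 2 and 3, respectively, through iteration $k$. Let $Z_k$ be the sum of the terms $\beta\omega_i\nabla\phi(x_i)^Td_i$ over the steps counted by $n_k$. Set $\xi:=\mu/(24\epsilon_g^2)$. Since $\cosh t\le e^{t^2/2}$, the process
$$
\exp\left(\xi Z_k-\tfrac12\xi^2\beta^2\epsilon_g^2n_k\right)
$$
is a nonnegative supermartingale that starts at $1$. By the maximal inequality for such processes, it stays below $e^{\xi\tau/2}$ with probability at least $1-e^{-\xi\tau/2}$. Note that $\xi\tau/2=\tau/(192\epsilon_gD)$.

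On this event, $Z_k\le\tau/2+\mu\beta^2n_k/48$ for all $k$, and therefore
$$
\phi(x_{k+1})\le f(x_1)+\frac\tau2-\frac{\epsilon_g^2}{16L}\,m_k-\frac{\mu^3}{192\sigma^2}\,n_k . \tag{16}
$$

We claim that all iterates then lie in $\mathcal L$. If $x_k\in\mathcal L$, then $\|x_{k+1}-x_1\|\le2D$, because $\alpha,\beta\le D$. Since $2\mu D^2=\epsilon_gD/2\le\tau/2$, (16) gives $f(x_{k+1})\le f(x_1)+\tau$. The claim follows by induction.

Consequently, $\phi(x_{k+1})\ge\inf f-\tau/8$. Together with (16) and $\tau\le\Delta$, this gives $m_k+n_k\le K-1$, so the method returns by iteration $K$. At the returned point,
$$
\|g(x)\|\le\epsilon_g/2+\epsilon_g/8+\mu D\le\epsilon_g\quad\text{and}\quad\lambda(x)\ge\mu/2-\mu/4=\epsilon_g/(16D).\qquad∎
$$

Thus a Hessian error of size $\varepsilon$ does not force a curvature tolerance of order $\varepsilon$. Within the range of Theorem 3, it requires only that $\epsilon_g\ge16D\varepsilon$.

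## 4 Conclusion

We have shown that the term $\epsilon_H^{-3}$, common to negative curvature and cubic regularization methods, is not the true cost of second-order stationarity when level sets are bounded. For the parameters covered by Theorem 2, and for $0\le\epsilon_H\le\sqrt{\sigma\epsilon_g}$, the worst-case number of evaluations is
$$
\Theta\left(\frac{\sigma^2\Delta}{(\epsilon_H+\epsilon_g/D)^3}+\frac{\sigma^2D^2}{(\epsilon_H+\tau/D^2)^2}\right)
$$
for deterministic and randomized algorithms alike. The same outward shift yields positive definite Hessians from noisy derivatives. We have not determined the optimal sample complexity in the stochastic setting, and we have not tested the methods numerically.

## References

1. Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, A. Sekhari, and K. Sridharan. Second-order information in non-convex stochastic optimization: Power and limitations. *COLT*, 2020. arXiv:2006.13476.
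2. A. S. Berahas, R. Bollapragada, and W. Dong. Negative curvature methods with high-probability complexity guarantees for stochastic nonconvex optimization. arXiv:2603.03625, 2026.
3. Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 184, 2020.
4. C. Cartis, N. I. M. Gould, and Ph. L. Toint. Complexity bounds for second-order optimality in unconstrained optimization. *Journal of Complexity*, 28, 2012.
5. Q. Chen, W. Wu, H. Zhang, C. Zhang, C. Zheng, C. Fang, H. Li, and Z. Lin. Matching complexity for second-order stationary point with sample reuse. arXiv:2610.16832, 2026.
6. F. E. Curtis and D. P. Robinson. Exploiting negative curvature in deterministic and stochastic optimization. *Mathematical Programming*, 176, 2019. arXiv:1703.00412.
7. D. Gilbarg and N. S. Trudinger. *Elliptic Partial Differential Equations of Second Order*. Springer, second edition, 1983.
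8. P. Hubáček and E. Yogev. Hardness of continuous local search: Query complexity and cryptographic lower bounds. *SODA*, 2017.
9. S. Li and S. J. Wright. A randomized algorithm for nonconvex minimization with inexact evaluations and complexity guarantees. arXiv:2310.18841, 2023.
10. Yu. Nesterov and B. T. Polyak. Cubic regularization of Newton method and its global performance. *Mathematical Programming*, 108, 2006.
11. C. W. Royer and S. J. Wright. Complexity analysis of second-order line-search algorithms for smooth nonconvex optimization. *SIAM Journal on Optimization*, 28, 2018.
12. S. A. Vavasis. Black-box complexity of local minimization. *SIAM Journal on Optimization*, 3, 1993.
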